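# On Median Formulas for Generalized Vector and Matrix Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized median minimizes a weighted sum of distances to given points plus a squared Euclidean distance to one further point. On the real line and for equal weights, a formula of Li and Osher turns it into an ordinary median by adding auxiliary points which do not depend on the given points. We determine how far this formula extends if the auxiliary points may form any finite positive measure. It exists for the $\ell_1$ and $\ell_\infty$ norms in every dimension, and for the $\ell_2$ norm exactly up to dimension three. For real $m\times n$ matrices with $m,n\ge2$, it fails for the nuclear and Frobenius norms, and it exists for the spectral norm only if $m=n=2$. For symmetric $n\times n$ matrices, it always exists for the nuclear norm, but for the other two norms only if $n\le 2$. The negative results hold for all weights once the number of points is at least the dimension of the space. They rest on fourth order derivatives of the norms which turn out to be positive measures. Conversely, we prove a general existence criterion which covers an open dense set of norms in every dimension. For the $\ell_2$ norm in dimension at least four, with no weight exceeding half of the total, the best worst-case error achievable with auxiliary mass $A$ has exact order $A^{-2}$ as $A\to\infty$.

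## 1 Introduction

Adding a quadratic term to a scalar median problem does not lead to a new kind of problem. Li and Osher [7] showed that the minimizer of $\frac\lambda2(x-f)^2+w\sum_{i=1}^M|x-p_i|$ is

$$\operatorname{median}(p_1,\dots,p_M,a_0,\dots,a_M),\qquad a_k:=f+(M-2k)\,w/\lambda. \tag{1}$$

Thus the quadratic term can be traded for auxiliary points which are fixed before the $p_i$ are known. Such points also appear as phantom voters in the work of Moulin [8]. For unequal weights, the auxiliary points in [7] depend on the order of the $p_i$.

Setzer, Steidl and Teuber [11] studied the corresponding *generalized medians* of vectors for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, and of matrices for the nuclear, Frobenius and spectral norms. Ordinary matrix medians had been investigated in [12], and generalized medians have recently been used for robust aggregation in [1]. In [11], the scalar formula is applied where the problem decouples, as for the $\ell_1$ norm and the planar $\ell_\infty$ norm. The remaining cases are treated by iterative algorithms. This raises the question whether a generalized median is still an ordinary median of enlarged data.

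In this paper, we answer this question for all of the above norms, where the auxiliary points are allowed to form a finite positive measure. The spaces in which such a formula exists are as follows.

| Space | Norm | Formula exists |
|---|---|---|
| $\mathbb R^d$ | $\ell_1$, $\ell_\infty$ | for all $d$ |
| $\mathbb R^d$ | $\ell_2$ | iff $d\le3$ |
| $\mathbb R^{m,n}$, $m,n\ge2$ | nuclear, Frobenius | never |
| $\mathbb R^{m,n}$, $m,n\ge2$ | spectral | iff $m=n=2$ |
| $\mathrm{Sym}_n(\mathbb R)$ | nuclear | for all $n$ |
| $\mathrm{Sym}_n(\mathbb R)$ | Frobenius, spectral | iff $n\le2$ |

In the positive cases the measures are explicit. In the negative cases no measure works, whatever the weights, provided that the number of points is at least the dimension of the space. The failures are exceptional, since we also show that an open dense set of norms admits a formula.

The question leads to positive measures whose convolution with a norm is locally quadratic. For Riesz kernels $|x|^{-s}$ this is a familiar topic, with a known change of behavior at $s=d-4$, see [3, 5]. Our $\ell_2$ threshold is the case $s=-1$ of this phenomenon, and we claim no novelty for the potential theory behind it. Anisotropic kernels with $s>0$ and with positive continuous Fourier transform on the sphere are treated in [4]. From this line of work we borrow the idea of using densities on balls whose potentials are polynomials. Our identity for the nuclear norm is a relative of the Cayley identities surveyed in [2]. To our knowledge, the results for the nuclear and spectral norms, the general criterion and the error bound are new.

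Section 2 translates median formulas into statements on potentials. Section 3 deals with the vector norms and with the general criterion. In Section 4, we turn to rectangular and then to symmetric matrices. Conclusions are drawn in Section 5, and three technical proofs are collected in the appendix.

## 2 Median Formulas and Potentials of Norms

Let $V$ be a Euclidean space of dimension $d$ with norm $|\cdot|$. For matrices, $|\cdot|$ is the Frobenius norm. Let $N$ be a second norm on $V$. Given $f\in V$, $\lambda>0$, weights $w_1,\dots,w_M>0$ with sum $W$, and pairwise different points $p_i\in V$, the generalized median $\hat x$ is the unique minimizer of

$$E(x):=\frac\lambda2|x-f|^2+\sum_{i=1}^Mw_iN(x-p_i).$$

This is the functional of [11] with the identity as operator in the quadratic term. For a finite positive Borel measure $\mu$ on $V$ we set

$$\Phi_\mu(x):=\int\big(N(x-a)-N(a)\big)\,d\mu(a),\qquad E_\mu(x):=\Phi_\mu(x)+\sum_{i=1}^Mw_iN(x-p_i).$$

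The potential $\Phi_\mu$ is convex and Lipschitz continuous. The minimizers of $E_\mu$ are the ordinary medians of the data enlarged by $\mu$.

We say that $\mu$ *gives a median formula* for $(f,\lambda,w)$ if $\hat x\in\operatorname{argmin}E_\mu$ for every choice of the $p_i$. In (1) we have $\mu=w\sum_k\delta_{a_k}$. The norm $N$ *admits median formulas* if such a measure exists for all $M$ and all $(f,\lambda,w)$.

A compactly supported positive measure $\nu$ is called a *generator* for $N$ if $\Phi_\nu(x)=\frac12|x|^2$ near the origin.

**Proposition 2.1.** *Let $\nu$ be a generator, and let $\mu$ be $\lambda R$ times its image under $a\mapsto f+Ra$. If $R$ is large enough in terms of $W/\lambda$, then $\operatorname{argmin}E_\mu=\{\hat x\}$ for all data. In particular, $N$ admits median formulas.*

**Proof:** By Fermat's rule, $\hat x$ lies in the compact set $f-\frac W\lambda\partial N(0)$. Up to a constant, $\Phi_\mu(x)$ equals $\lambda R^2\Phi_\nu((x-f)/R)$. Hence $E_\mu-E$ is constant in a neighborhood of that set if $R$ is large. Thus $\hat x$ is a strict local minimizer of the convex function $E_\mu$. □

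For the norms in our negative results there is a converse.

**Proposition 2.2.** *Assume one of the following:*

i) *$N=|\cdot|$, $d\ge2$ and $M\ge2$;*

ii) *$N$ is the nuclear or spectral norm on $\mathbb R^{m,n}$, $2\le m\le n$, and $M\ge d$;*

iii) *$N$ is the spectral norm on $\mathrm{Sym}_n(\mathbb R)$, $n\ge3$, and $M\ge d$.*

*If $\mu$ gives a median formula, then*

$$\Phi_\mu-\tfrac\lambda2|\cdot-f|^2\ \text{ is constant on some open ball } O. \tag{2}$$

**Proof:** Suppose that $\lambda(f-x)\in\sum_iw_i\partial N(u_i)$ with $u_i\neq0$. Then $x$ is the generalized median of the points $p_i=x-t_iu_i$, where $t_i>0$ are chosen to make them pairwise different. If $\Phi_\mu$ is differentiable at $x$, it follows that

$$-\nabla\Phi_\mu(x)\in\sum_iw_i\partial N(u_i). \tag{3}$$

It suffices to deduce $\nabla\Phi_\mu(x)=\lambda(x-f)$ almost everywhere in a ball.

In cases i) and ii), let $\mathcal G$ be the unit sphere, the set of matrices with orthonormal rows, or the set of rank-1 matrices of unit norm, respectively. Then $\partial N(g)=\{g\}$ for $g\in\mathcal G$. By (3) we are done if $\sum_iw_i\mathcal G$ has an interior point. This holds if $M$ tangent spaces of $\mathcal G$ span $V$, since the summation map is then a submersion at some point. In case i), two tangent spaces suffice. In case ii), the span of all tangent spaces is nonzero and invariant under $O(m)\times O(n)$. Hence it equals $V$, and $d$ of them suffice.

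In case iii), the tangent spaces of $\mathcal G=\{vv^T:|v|=1\}$ span the traceless matrices. Therefore $S:=\sum_{i\ge2}w_i\mathcal G$ has an interior point $Y_0$ relative to the hyperplane $\operatorname{tr}Y=W-w_1$. For orthonormal $v,u$ we have

$$\partial N(vv^T-uu^T)=\{\theta vv^T-(1-\theta)uu^T:\ 0\le\theta\le1\}.$$

Choose a second orthonormal pair $v',u'$, close to $v,u$, which spans a different plane. Every $Y$ near $Y_0+\frac{w_1}2(vv^T-uu^T)$ lies in $w_1\partial N(vv^T-uu^T)+S$, because $\theta$ can be adjusted to the trace of $Y$. The same holds for the second pair. Let $x=f-Y/\lambda$ be a point of differentiability. By (3), the matrix $\nabla\Phi_\mu(x)+Y$ is a multiple of both $vv^T+uu^T$ and $v'v'^T+u'u'^T$. Hence it vanishes. □

For a polynomial $q$ on $V$, let $q(D)$ be the differential operator obtained by substituting the gradient. We call $q$ *admissible* if it is homogeneous of degree at least two and $q(D)|x|^2=0$. The last condition is automatic for degrees above two. An admissible $q$ is an *obstruction* for $N$ if the distribution $q(D)N$ is a nonzero positive measure.

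**Proposition 2.3.** *Let $q$ be an obstruction, let $\rho:=q(D)N$, and let $\mu$ satisfy (2). Then $O$ does not meet $\operatorname{supp}\mu+\operatorname{supp}\rho$. In particular, (2) is impossible if $\operatorname{supp}\rho=V$.*

**Proof:** For a test function $\varphi\ge0$ supported in $O$, Fubini's theorem gives

$$0=\langle q(D)\Phi_\mu,\varphi\rangle=\iint\varphi(y+a)\,d\rho(y)\,d\mu(a).$$

This proves the first claim. The second follows since (2) excludes $\mu=0$. □

## 3 Vector Median Formulas

### 3.1 Results for the $\ell_1$, $\ell_2$ and $\ell_\infty$ Norms

Our explicit generators rely on the identity

$$\frac12\int_{-1}^1|y-\tau|\,d\tau=\frac12(1+y^2),\qquad |y|\le1. \tag{4}$$

**Theorem 3.1.** i) *The $\ell_1$ and $\ell_\infty$ norms have generators for all $d$, and the $\ell_2$ norm has one for $d\le3$.*

ii) *For the $\ell_2$ norm with $d\ge4$ and $M\ge2$, no measure gives a median formula.*

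**Proof:** i) For $\ell_1$, take the image of $\frac12d\tau$ on $[-1,1]$ under $\tau\mapsto(\tau,\dots,\tau)$.

For $\ell_\infty$ and $d\ge2$, fix $i<j$ and signs $\epsilon_i,\epsilon_j$. Let $a(\tau)$ have the components $a_i=\epsilon_i(3+\tau)$ and $a_j=\epsilon_j(3-\tau)$, and zeros elsewhere. If $|\tau|\le1$ and $\|x\|_\infty\le1$, then

$$\|x-a(\tau)\|_\infty=3-\frac{\epsilon_ix_i+\epsilon_jx_j}2+\Big|\tau-\frac{\epsilon_ix_i-\epsilon_jx_j}2\Big|.$$

Integrating against $\frac12d\tau$ and summing over all signs and pairs gives $\frac{d-1}2|x|^2$ plus a constant. It remains to divide by $d-1$.

For $\ell_2$ and $d\le3$, let $\nu$ be the orthogonal projection to $\mathbb R^d$ of the uniform probability measure on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $\langle\theta,a\rangle$ is uniformly distributed on $[-1,1]$ under $\nu$ for every unit vector $\theta\in\mathbb R^d$. Thus (4) gives

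$$\int|\langle\theta,x-a\rangle|\,d\nu(a)=\tfrac12\big(1+\langle\theta,x\rangle^2\big),\qquad|x|\le1.$$

Averaging over $\theta$ shows that $\nu$, $\frac4\pi\nu$ and $\frac32\nu$ are generators for $d=1,2,3$, respectively.

ii) For $d\ge4$ we have, in the sense of distributions,

$$\Delta|x|=(d-1)|x|^{-1},\qquad-\Delta^2|x|=(d-1)(d-3)|x|^{-3}. \tag{5}$$

Now apply Propositions 2.2 and 2.3. □

**Remark 3.2.** In $\mathbb R^3$, the generalized $\ell_2$ median is therefore the spatial median of the data together with a uniform sphere. This sphere has center $f$, radius $R>W/\lambda$ and mass $\frac32\lambda R$. Finitely many auxiliary points do not suffice if $d,M\ge2$. Indeed, their potential is real analytic on a connected dense set. By (2) it would be quadratic everywhere, although it is Lipschitz continuous.

Next we quantify the failure for $d\ge4$. Let $\operatorname{err}(\mu)$ be the supremum over all data of the distance between $\hat x$ and $\operatorname{argmin}E_\mu$.

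**Theorem 3.3.** *Let $N=|\cdot|$, $d\ge4$ and $\max_iw_i\le W/2$. There are constants $c,C>0$, depending only on $d$, such that for $A\ge CW$*

$$c\,\frac{W^3}{\lambda A^2}\ \le\ \inf_{\mu(V)\le A}\operatorname{err}(\mu)\ \le\ C\,\frac{W^3}{\lambda A^2}.$$

**Proof:** By scaling we may assume that $f=0$, $W=\lambda=1$ and $A\ge1$. We write $\Phi=\Phi_\mu$.

1\. Let $\varepsilon:=\operatorname{err}(\mu)$. For the lower bound we may assume that $\varepsilon<1/16$ is smaller than any fixed constant depending on $d$. By the assumption on the weights, every $y$ with $|y|\le1$ has the form $-\sum_iw_ig_i$ with unit vectors $g_i$. The data $p_i=y-(t+i)g_i$ have the generalized median $y$. Letting $t\to\infty$ in Fermat's rule for $E_\mu$, we find $x$ with $|x-y|\le\varepsilon$ and $y\in\partial\Phi(x)$. Thus $x$ is a subgradient of the Fenchel conjugate $\Phi^*$ at $y$. Integration along rays gives

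$$\big|\Phi^*(y)-\Phi^*(0)-\tfrac12|y|^2\big|\le\varepsilon,\qquad|y|\le1.$$

For $|x|\le\frac12$, the concave function $\langle x,\cdot\rangle-\Phi^*$ is therefore larger at $x$ than on the unit sphere. Its supremum $\Phi(x)$ is attained in the unit ball, so that

$$\big|\Phi(x)+\Phi^*(0)-\tfrac12|x|^2\big|\le\varepsilon,\qquad|x|\le\tfrac12.$$

Fix a test function $\varphi\ge0$ with integral one, supported in this smaller ball, and put $I_j:=\iint|x-a|^{-j}\varphi(x)\,dx\,d\mu(a)$. Testing with $\Delta\varphi$ and $\Delta^2\varphi$, we obtain from (5) that $(d-1)I_1=d+O(\varepsilon)$ and $I_3=O(\varepsilon)$. Hölder's inequality yields $1\le I_1^3\le A^2I_3=O(A^2\varepsilon)$.

2\. Let $\mu$ be uniform with mass $A$ on the sphere of radius $R=A(d-1)/d$. The mean $U(x)$ of $|x-a|$ over the unit sphere is smooth and radial for $|x|<1$, and $\Delta U(0)=d-1$. Hence

$$\nabla\Phi(x)=A\nabla U(x/R)=x+O(A^{-2}),\qquad|x|\le2.$$

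At a minimizer $x'$ of $E_\mu$, the radial convex function $\Phi$ has a subgradient of length at most one. Thus $|x'|<2$ for large $A$. The vectors $-\nabla\Phi(x')$ and $-\hat x$ are subgradients of $\sum_iw_i|\cdot-p_i|$ at $x'$ and $\hat x$, respectively. Monotonicity gives $|x'-\hat x|\le|x'-\nabla\Phi(x')|=O(A^{-2})$. □

### 3.2 Results for General Norms

The following theorem, which is proved in the appendix, shows that a median formula can fail only in the presence of an obstruction.

**Theorem 3.4.** *For a norm $N$ on $V$ the following are equivalent:*

i) *$N$ has no obstruction.*

ii) *$N$ has no obstruction of degree at most $d+2$.*

iii) *$N$ has a generator whose support contains the origin.*

The condition on the support matters. In $\mathbb R^3$ we have the obstruction $-\Delta^2|x|=8\pi\delta_0$, which the sphere in Remark 3.2 avoids.

**Corollary 3.5.** *The norms on $V$ which admit median formulas contain an open dense set with respect to uniform convergence on the unit sphere.*

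**Proof:** Let $d\ge2$, the other case being covered by Theorem 3.1. Consider the norms for which no nonzero admissible $q$ of degree at most $d+2$ satisfies $q(D)N\ge0$. They admit median formulas by Theorem 3.4. They form an open set, since $q$ can be normalized and positivity is preserved under limits.

To prove density, choose finitely many orthonormal bases such that no nonzero homogeneous polynomial of degree at most $d+2$ vanishes on their union. Let $\Theta$ be this union, with vectors identified up to sign. Any norm can be approximated by norms

$$N=N_0+\epsilon\sum_{\theta\in\Theta}|\langle\theta,\cdot\rangle|,\qquad\epsilon>0,$$

where the norm $N_0$ is smooth away from zero. Suppose that $q(D)N\ge0$ for an admissible $q$ of degree $l\le d+2$. Near a generic point of $\theta^\perp$, this distribution is a smooth function plus $2\epsilon q(\theta)\delta^{(l-2)}(\langle\theta,x\rangle)$. For $l\ge3$ this forces $q(\theta)=0$. For $l=2$ it forces $q(\theta)\ge0$, and admissibility says that the values of $q$ on an orthonormal basis sum to zero. In both cases $q$ vanishes on $\Theta$, so that $q=0$. □

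## 4 Matrix Median Formulas

We write $\|\cdot\|_*$ and $\|\cdot\|_2$ for the nuclear and spectral norms. By $e_j(S)$ we denote the $j$-th elementary symmetric function of the eigenvalues of $S$. The Frobenius norm is covered by Theorem 3.1.

### 4.1 Rectangular Matrices

Let $V=\mathbb R^{m,n}$ with $2\le m\le n$, and set $k:=n-m$. The polynomial $e_2(\Xi\Xi^T)$ corresponds to the operator

$$\mathcal M:=\sum_{i<j}\sum_{a<b}(\partial_{ia}\partial_{jb}-\partial_{ib}\partial_{ja})^2.$$

The singular value decomposition has a Jacobian proportional to $\prod_i\sigma_i^k\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Hence a vector field $Y$ which is equivariant under $O(m)\times O(n)$, and is diagonal with entries $Y_i$ at diagonal matrices, satisfies

$$\operatorname{div}Y=\sum_i\Big(\partial_{\sigma_i}+\frac k{\sigma_i}\Big)Y_i+2\sum_{i<j}\frac{\sigma_iY_i-\sigma_jY_j}{\sigma_i^2-\sigma_j^2}. \tag{6}$$

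The next identity is proved in the appendix.

**Proposition 4.1.** *For $t>0$ and $G:=(tI+XX^T)^{-1}$ we have*

$$\mathcal M\log\det(tI+XX^T)=2k(k-1)\,e_2(G)+4kt\,e_1(G)e_2(G)+4t^2e_2(G)^2. \tag{7}$$

Since $k$ is a nonnegative integer, the right-hand side is strictly positive. The spectral norm requires a different operator.

**Proposition 4.2.** *If $(m,n)\ne(2,2)$, then $(\Delta^2-4\mathcal M)\|\cdot\|_2$ is a positive measure with support $V$.*

**Proof:** 1. First let the singular values be positive and distinct. Put $\sigma:=\sigma_1$ and $b_j:=(\sigma^2-\sigma_j^2)^{-1}$ for $j\ge2$. Let $\varepsilon_r$ and $s_r$ be the elementary symmetric functions and the power sums of the $b_j$. Applying (6) to gradients, we get

$$\Delta\sigma=\frac k\sigma+2\sigma\varepsilon_1,\qquad\Delta\frac1\sigma=\frac{2-k}{\sigma^3}-\frac{2\varepsilon_1}\sigma,\qquad\Delta(\sigma\varepsilon_1)=\frac{k\varepsilon_1}\sigma+8\sigma^3s_3-6\sigma s_2.$$

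In the last formula, the pairs $(1,j)$ and $(1,l)$ produce the mixed term $4\sigma b_jb_l-4\sigma^3b_jb_l(b_j+b_l)$, which is cancelled by the pair $(j,l)$. Consequently,

$$\Delta^2\sigma=-k(k-2)\sigma^{-3}+16\sigma^3s_3-12\sigma s_2. \tag{8}$$

Next, $\sigma$ is the residue of $\sqrt z\,\partial_z\log\det(zI-XX^T)$ at $z=\sigma^2$. Identity (7) is rational in $t$, so we may put $t=-z$. With $E_j:=e_j((zI-XX^T)^{-1})$, an integration by parts in the contour integral gives

$$\mathcal M\sigma=-\operatorname{Res}_{z=\sigma^2}\big(k(k-1)z^{-1/2}E_2+2kz^{1/2}E_1E_2+2z^{3/2}E_2^2\big).$$

We split off the factor $(z-\sigma^2)^{-1}$ in $E_1,E_2$, and use $\varepsilon_1^2=s_2+2\varepsilon_2$ and $\varepsilon_1(\varepsilon_2-s_2)=3\varepsilon_3-s_3$. The residues of $z^{-1/2}E_2$, $z^{1/2}E_1E_2$ and $z^{3/2}E_2^2$ are then

$$\frac{\varepsilon_1}\sigma,\qquad\frac{\varepsilon_1}{2\sigma}+3\sigma\varepsilon_2,\qquad\frac32\sigma(s_2+2\varepsilon_2)+2\sigma^3(3\varepsilon_3-s_3).$$

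Together with (8) this yields

$$(\Delta^2-4\mathcal M)\sigma=-\frac{k(k-2)}{\sigma^3}+\frac{4k^2\varepsilon_1}\sigma+24(k+1)\sigma\varepsilon_2+48\sigma^3\varepsilon_3. \tag{9}$$

By continuity, (9) holds on the dense open set $\{\sigma_1>\sigma_2\}$. For $k\ge1$ it is positive because $\varepsilon_1\ge\sigma^{-2}$. For $k=0$ and $m\ge3$ it is positive because $\varepsilon_2>0$.

2\. It remains to rule out negative contributions on the singular set. Let $\Sigma_r$, $r\ge2$, consist of the nonzero matrices whose largest singular value has multiplicity $r$. This is a submanifold of codimension $r(r+1)/2-1$. The mean of the $r$ largest singular values is smooth near $\Sigma_r$ and agrees with the norm there.

The normal vectors of $\Sigma_2$ are $\Xi=U_2SV_2^T$, where $U_2,V_2$ contain the two leading singular vectors and $S$ is symmetric and traceless. Hence $\Xi\Xi^T\Xi=\frac12|\Xi|^2\Xi$. Our operator belongs to the polynomial $q(\Xi)=2\operatorname{tr}\big((\Xi\Xi^T)^2\big)-|\Xi|^4$, whose gradient $8\Xi\Xi^T\Xi-4|\Xi|^2\Xi$ thus vanishes on these normals. The remaining $\Sigma_r$ and the set $\{0\}$ have codimension at least five. Applying Lemma A.1 successively to $\Sigma_2,\dots,\Sigma_m,\{0\}$ completes the proof. □

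**Theorem 4.3.** *Let $V=\mathbb R^{m,n}$ with $m,n\ge2$.*

i) *The spectral norm on $\mathbb R^{2,2}$ has a generator.*

ii) *For the nuclear and Frobenius norms, and for the spectral norm with $(m,n)\neq(2,2)$, no measure gives a median formula if $M\ge mn$.*

**Proof:** i) Use the orthonormal coordinates

$$u=\tfrac1{\sqrt2}(x_{11}+x_{22},\,x_{12}-x_{21}),\qquad v=\tfrac1{\sqrt2}(x_{11}-x_{22},\,x_{12}+x_{21}).$$

Then $\|X\|_2=(|u|+|v|)/\sqrt2$. By Theorem 3.1, the two summands have generators $\nu_1,\nu_2$ on their respective subspaces. Dilating a generator by $R$ and multiplying it by $R$ gives another generator. We may therefore assume that both have the same mass $A$. Then $\nu_1\otimes\nu_2/A$ is a generator for the sum.

ii) After transposition we have $m\le n$. The nuclear norm can be written as

$$\|X\|_*=\frac1\pi\int_0^\infty\log\det(I+s^{-2}XX^T)\,ds.$$

By (7) and Fubini's theorem, $\langle\mathcal M\|\cdot\|_*,\varphi\rangle>0$ for every nonzero test function $\varphi\ge0$. Together with (5) and Proposition 4.2, this provides an obstruction with full support in each case. Now apply Propositions 2.2 and 2.3. □

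### 4.2 Symmetric Matrices

On $V=\mathrm{Sym}_n(\mathbb R)$ the nuclear norm behaves quite differently.

**Theorem 4.4.** i) *For all $n$, all symmetric $F,P_1,\dots,P_M$ and every $R>W/\lambda$, the generalized nuclear median is the unique minimizer over $\mathrm{Sym}_n(\mathbb R)$ of*

$$\frac\lambda2\int_{-R}^R\|X-F-\tau I\|_*\,d\tau+\sum_{i=1}^Mw_i\|X-P_i\|_*.$$

ii) *The Frobenius and spectral norms have generators for $n\le2$.*

iii) *For these two norms with $n\ge3$ and $M\ge n(n+1)/2$, no measure gives a median formula.*

**Proof:** i) Applying (4) to each eigenvalue gives $\frac12\int_{-1}^1\|X-\tau I\|_*\,d\tau=\frac12(n+|X|^2)$ for $\|X\|_2\le1$. Since the generalized median satisfies $\|\hat X-F\|_2\le W/\lambda$, the proof of Proposition 2.1 applies.

ii) Here $d\le3$, which settles the Frobenius norm. For the spectral norm we repeat the proof of Theorem 4.3 i), where $u$ is now one-dimensional. This is the splitting used in [11, Proposition 4.2].

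iii) Only the spectral norm $N$ remains. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X$, and set

$$\phi:=\tfrac12(\lambda_1+\lambda_n),\qquad h:=e_1^3-4e_1e_2+8e_3,\qquad q:=e_1h.$$

The operator $e_1(D)$ is the derivative in direction $I$. Since $N=\frac12(\lambda_1-\lambda_n)+|\phi|$, we obtain

$$e_1(D)N=\operatorname{sgn}\phi,\qquad\rho:=q(D)N=h(D)\operatorname{sgn}\phi.$$

We claim that $\rho$ is a positive measure with support $\{\phi=0\}$. Clearly, it vanishes outside this set. On matrices with eigenvalues $\xi_1,\xi_2,\xi_3,0,\dots,0$ we have

$$h=-(\xi_1+\xi_2-\xi_3)(\xi_1-\xi_2+\xi_3)(-\xi_1+\xi_2+\xi_3). \tag{10}$$

1\. Let $\lambda_1$ and $\lambda_n$ be simple, with unit eigenvectors $v$ and $u$. Then $\phi$ is smooth and $\nabla\phi=\frac12(vv^T+uu^T)$. Two factors in (10) vanish at $(\frac12,\frac12,0)$. By the symmetry of $h$ in the eigenvalues, it follows that $h(\nabla\phi)=0$ and $\nabla h(\nabla\phi)=0$. Differentiating the last identity gives $h''(\nabla\phi)\phi''=0$. For smooth $g:\mathbb R\to\mathbb R$, the chain rule

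$$h(D)g(\phi)=h(\nabla\phi)g'''(\phi)+\tfrac12\operatorname{tr}\big(h''(\nabla\phi)\phi''\big)g''(\phi)+(h(D)\phi)\,g'(\phi)$$

thus reduces to its last term. Since $e_1(D)\phi=1$, we have $h(D)\phi=8e_3(D)\phi$. Letting $g$ approach the sign function, we get

$$\rho=16\,(e_3(D)\phi)\,\delta(\phi).$$

By invariance we may compute $e_3(D)\lambda_1$ at a diagonal matrix $X$. With $\gamma_j:=\lambda_1-\lambda_j$, the cubic Taylor term of $\lambda_1(X+Z)$ is, see [6],

$$\sum_{j,l\ne1}\frac{z_{1j}z_{jl}z_{l1}}{\gamma_j\gamma_l}-z_{11}\sum_{j\ne1}\frac{z_{1j}^2}{\gamma_j^2}.$$

The operator $e_3(D)$ is the sum of the principal $3\times3$ minors of the matrix with entries $\frac12(1+\delta_{ij})\partial/\partial z_{ij}$. It annihilates monomials which involve only two indices. Hence

$$e_3(D)\lambda_1=\frac12\sum_{1<j<l}\frac1{\gamma_j\gamma_l}>0.$$

The same computation gives $e_3(D)\lambda_n>0$, since all gaps are then negative. Thus $\rho$ has a strictly positive density on this dense part of $\{\phi=0\}$.

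2\. Let $\Sigma_{r,s}$ consist of the nonzero $X$ for which the eigenvalues $N(X)$ and $-N(X)$ have multiplicities $r,s\ge1$. This is a submanifold of codimension $r(r+1)/2+s(s+1)/2-1$. The mean of the $r$ largest eigenvalues is smooth near it and agrees with $N$ on it.

The set $\Sigma_{1,1}$ was treated in step 1. The sets $\Sigma_{2,1}$ and $\Sigma_{1,2}$ have codimension three. Their normal vectors consist of a $2\times2$ block $B$ on the double eigenspace and the entry $\operatorname{tr}B$ on the simple one. They have eigenvalues $\xi_1,\xi_2,\xi_1+\xi_2,0,\dots,0$, so that $q$ vanishes on them by (10). All other $\Sigma_{r,s}$ and $\{0\}$ have codimension at least five. Applying Lemma A.1 in the order of increasing $r+s$, and finally to $\{0\}$, proves the claim.

3\. Suppose that $\mu$ gives a median formula. By Propositions 2.2 and 2.3, $\phi(X-A)\ne0$ for all $X$ in the ball $O$ and all $A\in\operatorname{supp}\mu$. Since $O$ is connected,

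$$e_1(D)\Phi_\mu(X)=\int\operatorname{sgn}\phi(X-A)\,d\mu(A)$$

is constant on $O$. By (2), however, it equals $\lambda\operatorname{tr}(X-F)$. This is a contradiction. □

## 5 Conclusions

We have determined for which of the vector and matrix norms in [11] a generalized median is always an ordinary median of the data and a fixed auxiliary measure. For symmetric $2\times2$ matrices, which arise as structure tensors, all three matrix norms have this property. For larger symmetric matrices only the nuclear norm keeps it. These results concern the structure of the problems, and we do not claim that they lead to faster algorithms. We have not treated quadratic terms $|Kx-f|^2$ with a general operator $K$, nor determined the smallest number of points for which the nuclear and spectral formulas fail.

## A Appendix

**Lemma A.1.** *Let $q$ be homogeneous of degree four. Let $\Omega\subset V$ be open, and let $\Sigma\subset\Omega$ be a relatively closed smooth submanifold of codimension $c$ on which $N$ locally agrees with a smooth function $\tilde N$. Assume one of the following:*

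i) *$c\ge4$;*

ii) *$c=3$ and $q$ vanishes on all normal vectors of $\Sigma$;*

iii) *$c=2$ and $\nabla q$ vanishes on all normal vectors of $\Sigma$.*

*If $q(D)N\ge0$ on $\Omega\setminus\Sigma$, then $q(D)N\ge0$ on $\Omega$.*

**Proof:** Locally, $\Sigma=b^{-1}(0)$ for a submersion $b$ into $\mathbb R^c$. Let $\chi\in C_c^\infty(\mathbb R^c)$ satisfy $0\le\chi\le1$ and $\chi=1$ near zero. For a test function $\varphi\ge0$ with small support, put $\varphi_\epsilon:=\varphi\,\chi(b/\epsilon)$. Then

$$\langle q(D)N,\varphi\rangle\ge\langle q(D)N,\varphi_\epsilon\rangle=\int(N-\tilde N)\,q(D)\varphi_\epsilon+\int\varphi_\epsilon\,q(D)\tilde N.$$

The support of $\varphi_\epsilon$ has volume $O(\epsilon^c)$, and $N-\tilde N=O(\epsilon)$ there. It therefore suffices to show that $q(D)\varphi_\epsilon=O(\epsilon^{-c})$.

By the chain rule,

$$q(D)\varphi_\epsilon=\sum_{r=0}^4\epsilon^{-r}\big(a_r(x,\partial)\chi\big)(b/\epsilon),$$

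where $a_r(x,\eta)$ is smooth in $x$ and a homogeneous polynomial of degree $r$ in $\eta$. This settles case i). With $\phi:=\langle\eta,b\rangle$ we have

$$a_4=\varphi\,q(\nabla\phi),\qquad a_3=\langle\nabla q(\nabla\phi),\nabla\varphi\rangle+\tfrac12\varphi\operatorname{tr}\big(q''(\nabla\phi)\phi''\big).$$

On $\Sigma$ the vector $\nabla\phi$ is normal. Hence $a_4=O(|b|)$ in case ii), which suffices.

In case iii) we have $a_4=O(|b|^2)$, and it remains to see that $a_3=0$ on $\Sigma$. At a point of $\Sigma$, the symmetric map $Q:=q''(\nabla\phi)$ annihilates the normal space. Its range therefore lies in the tangent space $T$. Differentiating $\nabla q(\nabla\phi)=0$ along $\Sigma$ shows that $Q\phi''$ annihilates $T$. Thus $(Q\phi'')^2=0$, and the trace vanishes. □

**Proof of Proposition 4.1:** Put $\psi:=\log\det(tI+XX^T)$, $H:=(tI+X^TX)^{-1}$ and $K:=GX=XH$. Then

$$\partial_{ia}\psi=2K_{ia},\qquad\partial_{jb}K_{ia}=tG_{ij}H_{ab}-K_{ib}K_{ja}.$$

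It follows that $(\partial_{ia}\partial_{jb}-\partial_{ib}\partial_{ja})\psi=2(K_{ia}K_{jb}-K_{ib}K_{ja})$. By antisymmetry, $\mathcal M\psi=\operatorname{div}Y$, where

$$Y_{ia}:=\sum_{j,b}\partial_{jb}(K_{ia}K_{jb}-K_{ib}K_{ja}).$$

The product rule gives

$$Y=tGKH+KK^TK+(t\operatorname{tr}G\operatorname{tr}H-|K|^2)K-t(\operatorname{tr}H)GK-t(\operatorname{tr}G)KH.$$

Let $g_j:=\operatorname{tr}G^j$. Using $KH=GK$, $KK^T=G-tG^2$ and $t\operatorname{tr}H=tg_1+k$, we obtain

$$Y=\big[(1-k-2tg_1)G+(tg_1^2+(k-1)g_1+tg_2)I\big]K.$$

Set $r_i:=(t+\sigma_i^2)^{-1}$ and $\beta_i:=(k-1)r_i+2tr_i^2$. For an index set $J$, let

$$A_J:=\sum_{j\notin J}\beta_j+2t\sum_{j<l,\ j,l\notin J}r_jr_l.$$

At a diagonal matrix we then have $Y_i=\sigma_ir_iA_{\{i\}}$. We insert this into (6) and use

$$(\partial_{\sigma_i}+k/\sigma_i)(\sigma_ir_i)=\beta_i,\qquad\sigma_i^2r_i=1-tr_i,\qquad r_j-r_i=(\sigma_i^2-\sigma_j^2)r_ir_j.$$

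The result is

$$\mathcal M\psi=\sum_i\beta_iA_{\{i\}}+2\sum_{i<j}r_ir_j\big(k-1+2tg_1-2t^2r_ir_j+tA_{\{i,j\}}\big).$$

The terms involving exactly two, three and four given indices are

$$r_ir_j\big(2k(k-1)+4kt(r_i+r_j)+4t^2r_ir_j\big),\qquad r_ir_jr_l\big(12kt+8t^2(r_i+r_j+r_l)\big),\qquad24t^2r_ir_jr_lr_{l'}.$$

These are exactly the terms on the right-hand side of (7). □

**Proof of Theorem 3.4:** The support of a nonzero homogeneous measure contains the origin. Hence iii) implies i) by Proposition 2.3, and i) clearly implies ii). Assume now that ii) holds.

1\. Let $B$ be the open unit ball. Put $\omega:=(1-|x|^2)^\alpha$ on $B$ and $\omega:=0$ elsewhere, where $\alpha=0$ for odd $d$ and $\alpha=\frac12$ for even $d$. We claim that for every polynomial $P$ of degree at most $L$, the function $u_P:=N*(P\omega)$ is a polynomial of degree at most $L+d+2$ on $B$.

For a unit vector $\theta$ and $|t|<1$, the integral of $P\omega$ over the hyperplane $\langle\theta,x\rangle=t$ equals

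$$(1-t^2)^{\alpha+(d-1)/2}\int_{y\perp\theta,\ |y|<1}P\big(t\theta+\sqrt{1-t^2}\,y\big)(1-|y|^2)^\alpha\,dy.$$

Terms which are odd in $y$ drop out, so this is a polynomial in $t$ of degree at most $L+d$. Integrating twice proves the claim with $|\langle\theta,\cdot\rangle|$ in place of $N$. Linear combinations of these functions are dense in the even continuous functions on the sphere, by the injectivity of the cosine transform [10, Section 3.5]. The claim follows by uniform approximation. We identify $u_P$ with this polynomial.

2\. Let $\mathcal K_L$ consist of the nonempty finite sums of polynomials $s^{d+1}u_P(\cdot/s)$, where $s>0$ and $P$ is even, positive on $\overline B$ and of degree at most $L$. This is a convex cone of even polynomials of bounded degree. Near zero, each element equals $N*\nu$ for a compactly supported positive measure $\nu$ with $0\in\operatorname{supp}\nu$.

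Suppose that some element has the form $c_0+c_1|x|^2$. Since $\Delta N$ is a nonzero positive homogeneous measure, we have $c_1>0$. Then $\nu/(2c_1)$ is the required generator.

3\. Otherwise every $\mathcal K_L$ is disjoint from $\operatorname{span}\{1,|x|^2\}$. By proper separation [9, Theorem 11.3], there is a linear functional which vanishes on this span and is nonnegative, but not identically zero, on $\mathcal K_L$. It has the form $u\mapsto\sum_lq_l(D)u(0)$ with admissible $q_l$ of even degree $l$. Writing $\Lambda_l(P):=q_l(D)u_P(0)$, we obtain

$$\sum_ls^{d+1-l}\Lambda_l(P)\ge0$$

for all $s$ and $P$ as in step 2. Let $l$ be minimal such that $\Lambda_l$ does not vanish on the even polynomials of degree at most $L$. Letting $s\to\infty$ shows that $\Lambda_l(P)\ge0$ for these positive $P$.

If $l>d+2$, then $\Lambda_l(1)=0$ by step 1. Adding a large constant to $\pm P$ would then give $\Lambda_l=0$. Hence $l\le d+2$.

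4\. Now let $L\to\infty$ along a subsequence on which $l$ is fixed. Polynomials $q$ with $q(D)N=0$ do not contribute to $\Lambda_l$. We may thus take $q_l$ of unit length in a fixed complement of these polynomials within the admissible polynomials of degree $l$. A further subsequence converges to an admissible $q$ with $q(D)N\ne0$. It satisfies $q(D)u_P(0)\ge0$ for every even polynomial $P$ which is nonnegative on $\overline B$.

Let $\varphi\ge0$ be an even test function supported in $B$, and put $\eta:=(1-|x|^2)^{l+1}$. Approximate $\varphi/(\eta\omega)$ in $C^l(\overline B)$ by even polynomials $P_j$ which are positive on $\overline B$. Then $P_j\eta\omega\to\varphi$ in $C^l(V)$, so that $\langle q(D)N,\varphi\rangle\ge0$. Since $q(D)N$ is even and homogeneous, it is a positive measure on $V$. This contradicts ii). □
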